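\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Randomly smoothed confidence intervals for the mean: exact rates under
arbitrary dependence and the exact moment condition}

\bigskip

Abstract
\end{center}

Longla and Peligrad used random kernel weights to obtain normal confidence
intervals for the mean of a stationary ergodic sequence with finite variance.
We study the self-normalized form of their estimator without any assumption on
the data. For kernels with bounded support we determine its distance to the
normal law in a smooth metric, up to absolute constants and a term of the order
of the bandwidth. Necessary and sufficient conditions for the central limit
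theorem follow. For stationary data and general kernels we replace finite
variance by $P(|Y_0|>x)=O(x^{-2})$, and we construct a counterexample for every
integrable marginal law that violates this condition.

\section{Introduction and results}

Consider observations $Y_1,\dots,Y_n$ with mean $\mu_Y$ and unknown dependence.
Their average $\bar Y_n$ need not be asymptotically normal, and Longla and
Peligrad (2018) proposed to restore normality by random smoothing. Let $K$ be a
bounded probability density. Let $(X_i)$ be i.i.d., independent of the data,
with a bounded density $f$ that is continuous and positive at $0$. Take
bandwidths with
\begin{equation}
h_n\to0,\qquad nh_n\to\infty, \label{band}
\end{equation}
and put
\[
w_i=K(X_i/h_n),\qquad
\hat r_n=\frac1{nh_nf(0)}\sum_{i=1}^nw_iY_i,\qquad
\tilde r_n=\frac1{nEw_1}\sum_{i=1}^nw_iY_i .
\]
Their Theorem 1 concerns a stationary ergodic sequence with finite variance
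such that
\begin{equation}
\sqrt{nh_n}(\bar Y_n-\mu_Y)\to^P0. \label{rate}
\end{equation}
With $\overline{Y_n^2}=n^{-1}\sum_{i\le n}Y_i^2$, it asserts the convergence in
distribution
\begin{equation}
\sqrt{nh_n}\,(\hat r_n-\mu_Y)\Big/\sqrt{\overline{Y_n^2}}\ \Rightarrow\
N\Big(0,\frac1{f(0)}\int K^2\Big). \label{LP}
\end{equation}
For $\hat r_n$ the bias must also be negligible (Remark \ref{Rbias}). This
question does not arise for the unbiased version $\tilde r_n$.

Related theorems for randomly sampled homogeneous fields are due to Tempelman
(2022) and to Davydov and Tempelman (2022), who also allow non-ergodic fields.
Hamadou et al.\ (2026) extended the method to regression and proved that
(\ref{rate}) is necessary in the finite variance setting. All these results are
limit theorems for stationary data with finite second moments. Here we ask for
which data the method works, and how accurate it is.

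For a real number $s_n$ define
\[
T_n=\frac1{V_n}\Big(\sum_{i=1}^nw_iY_i-s_n\Big),\qquad
V_n^2=\sum_{i=1}^nw_i^2Y_i^2,
\]
with $T_n=+\infty$ if $V_n=0$. The choices $s_n=nh_nf(0)\mu_Y$ and
$s_n=n\mu_YEw_1$ give the Studentized forms of $\hat r_n$ and $\tilde r_n$. The
data $Y_i-\mu_Y$ with $s_n=0$ give the self-normalized Nadaraya--Watson
estimator.

Write $E_Y$ for the expectation given the data, and
$\chi(x)=\max(-1,\min(x,1))$. In the absence of moments we use the random scale
\[
a_n=\sup\Big\{a>0:\ \sum_{i=1}^nE_Y\chi^2(w_iY_i/a)\ge1\Big\},\qquad
\sup\emptyset=0.
\]
If $a_n>0$, let $\zeta_i=\chi(w_iY_i/a_n)$, so that $\sum_iE_Y\zeta_i^2=1$, and
set
\begin{gather*}
\beta_n=\chi\Big(\sum_iE_Y\zeta_i-\frac{s_n}{a_n}\Big),\qquad
\gamma_n=\sum_iE_Y\zeta_i^3,\\
\ell_n=\sum_iE_Y|\zeta_i|^3,\qquad \lambda_n=\sum_iE_Y\zeta_i^4 .
\end{gather*}
If $a_n=0$, set $\beta_n=\gamma_n=0$ and $\ell_n=\lambda_n=1$. The variable
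$\beta_n$ is a winsorized and rescaled analogue of the quantity in
(\ref{rate}). Put
\[
\rho_n=|E\beta_n|+|E\gamma_n|+E\beta_n^2+E\lambda_n,\qquad p_n=P(w_1\ne0).
\]
If $K$ has bounded support, then $p_n=O(h_n)$.

Let $Z$ be standard normal with distribution function $\Phi$. We measure the
error by
\[
D_n=\sup_g|Eg(T_n)-Eg(Z)|,\qquad \Delta_n=\sup_x|P(T_n\le x)-\Phi(x)|.
\]
The first supremum is over smooth compactly supported $g$ with
$\|g^{(j)}\|_\infty\le1$ for $0\le j\le6$, and $g(\infty)=0$. Each of these
distances tends to $0$ if and only if $T_n\Rightarrow Z$.

\begin{theorem}
\label{T1} There are absolute constants $c,C>0$ such that, for every $n$, every
random vector $(Y_1,\dots,Y_n)$, every $h_n>0$ and every $s_n$,
\begin{align*}
c\rho_n-Cp_n&\le D_n\le C(\rho_n+p_n),\\
c\rho_n-Cp_n&\le\Delta_n\le C(\rho_n+E\ell_n+p_n).
\end{align*}
\end{theorem}

No stationarity, ergodicity or integrability is assumed. Let
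$M_n=\max_{i\le n}|w_iY_i|/V_n$, with $M_n=1$ if $V_n=0$.

\begin{corollary}
\label{C2} Let the data and $(s_n)$ be arbitrary, and let $p_n\to0$. The
following are equivalent:

(i) $T_n\Rightarrow Z$;

(ii) $|T_n|\Rightarrow|Z|$;

(iii) $\beta_n\to^P0$ and $\lambda_n\to^P0$;

(iv) $\beta_n\to^P0$ and $M_n\to^P0$.
\end{corollary}

For independent summands, statements of this type have a long history. Gin\'e,
G\"otze and Mason (1997) characterized asymptotic normality in the i.i.d.\ case,
and Li et al.\ (2026) did so for independent triangular arrays. Bentkus,
Bloznelis and G\"otze (1996) gave Berry--Esseen bounds, and Hall and Wang (2004)
found the exact rate in the i.i.d.\ case. Our lower bounds do not follow from
these results by conditioning on the data. The law of $T_n$ is a mixture, and
the errors of its components could cancel. They do cancel in some cases when
$p_n$ is not small (Remark \ref{Rsharp}). The main step of our proof is to
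construct one bounded test function on which, up to $O(p_n)$, all the components
err in the same direction.

We turn to stationary data. In the remaining results $K$ may have unbounded
support. The relevant assumption is a weak second moment:
\begin{equation}
\sup_{x>0}x^2P(|Y_0|>x)<\infty. \label{weak}
\end{equation}
We denote the invariant $\sigma$-field by $\mathcal I$.

\begin{theorem}
\label{T3} Let $(Y_i)$ be stationary with $P(Y_i=0\text{ for all }i)=0$, and
assume (\ref{band}) and (\ref{weak}). Then
\begin{equation}
\frac{V_n^2}{nh_n}\to^PE(Y_0^2|\mathcal I)\,f(0)\int K^2\ \in(0,\infty],
\label{Vlim}
\end{equation}
and $T_n\Rightarrow Z$ if and only if $(n\bar Y_nEw_1-s_n)/V_n\to^P0$.

In particular, for $s_n=n\mu_YEw_1$, condition (\ref{rate}) implies
$T_n\Rightarrow Z$. If the sequence is ergodic with infinite variance, it is
enough that $\sqrt{nh_n}(\bar Y_n-\mu_Y)$ be bounded in probability.
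\end{theorem}

For ergodic sequences with finite variance, (\ref{Vlim}) allows us to replace
$V_n^2$ by $nh_n\overline{Y_n^2}f(0)\int K^2$. This gives back the theorem of
Longla and Peligrad. The next result shows that no further marginal law can be
added.

\begin{theorem}
\label{T4} Let $F$ be a law with finite mean $\mu_Y$ which violates
(\ref{weak}). There are a stationary ergodic sequence $(Y_i)$ with marginal $F$
and bandwidths satisfying (\ref{band}) and (\ref{rate}) such that
$|T_n|\Rightarrow|Z|$ fails for every choice of $(s_n)$. Moreover,
$(Y_i-\mu_Y)$ is a martingale difference sequence.
\end{theorem}

Together the two theorems give the following, with
$z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

\begin{corollary}
Let $F$ be a nondegenerate law with finite mean. The intervals
\begin{equation}
\Big[\tilde r_n-z_{\alpha/2}\frac{V_n}{nEw_1},\
\tilde r_n+z_{\alpha/2}\frac{V_n}{nEw_1}\Big] \label{CI}
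\end{equation}
have limiting coverage $1-\alpha$ for every $\alpha\in(0,1)$, every stationary
ergodic sequence with marginal $F$, and all bandwidths satisfying (\ref{band})
and (\ref{rate}), if and only if $F$ satisfies (\ref{weak}).
\end{corollary}

Condition (\ref{weak}) is strictly weaker than finite variance. It is strictly
stronger than attraction to the normal law, which is the condition of Gin\'e,
G\"otze and Mason for i.i.d.\ samples. Tails of order $x^{-2}$ and
$x^{-2}\log x$ separate the three classes.

Section 2 contains the proofs of Theorem \ref{T1} and Corollary \ref{C2}, and
Section 3 those of Theorems \ref{T3} and \ref{T4}. Two long memory examples
follow in Section 4, and Section 5 collects some remarks.

\section{Proof of Theorem \ref{T1}}

About the weights we use only that they are independent, independent of the
data, and nonzero with probability at most $p_n$. In this section $c$, $C$ and
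the constants in $O(\cdot)$ are absolute.

We first work conditionally. Let $\eta_1,\dots,\eta_n$ be independent, let $s$
be real, put $\zeta_i=\chi(\eta_i)$, and assume
\[
\sum E\zeta_i^2=1,\qquad P(\eta_i\ne0)\le p.
\]
Later $\eta_i=w_iY_i/a_n$ and $s=s_n/a_n$. Let $S=\sum\eta_i-s$,
$V^2=\sum\eta_i^2$ and $T=S/V$, with $T=\infty$ if $V=0$. Define
$\gamma,\ell,\lambda$ as before, and
\[
b=\sum E\zeta_i-s,\qquad\beta=\chi(b),\qquad\delta=\beta^2+\lambda,\qquad
\kappa=\sum(E\zeta_i)^2 .
\]
We have $0<\lambda\le\ell$. The Cauchy--Schwarz inequality gives
$|\gamma|\le\ell\le\sqrt\lambda\le1$ and $\kappa\le p$. Next put
\begin{gather*}
\xi_i=\zeta_i-E\zeta_i,\qquad q_i=\zeta_i^2-E\zeta_i^2,\qquad
W=\sum\xi_i,\qquad Q=\sum q_i,\\
N=\sum I(|\eta_i|>1),\qquad\Gamma=\{N=0,\ |Q|\le1/2\}.
\end{gather*}
Expanding the products and using $|\xi_i|\le2$, we find $EW^2=1-\kappa$ and
\begin{equation}
EQ^2\le\lambda,\qquad EN\le\lambda,\qquad EW^2Q^2\le7\lambda,\qquad
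EW^2N\le5\lambda. \label{mom}
\end{equation}
Since $I(\Gamma^c)\le N+4Q^2$,
\begin{equation}
P(\Gamma^c)\le5\lambda,\qquad\text{and on }\Gamma:\quad S=W+b,\quad V^2=1+Q.
\label{good}
\end{equation}

Let $m_i(u)=Ee^{-u^2\eta_i^2}$ and $m(u)=\prod m_i(u)=Ee^{-u^2V^2}$. We have
$m_i(u)\le1-u^2E\zeta_i^2+u^4E\zeta_i^4/2$ and
$m_i(1)\ge1-E\zeta_i^2\ge1-p$. Hence
\begin{equation}
m(\lambda^{-1/2})\le e^{-1/(2\lambda)},\qquad\text{and}\qquad
m(1)\ge e^{-2}\ \text{ if }p\le1/2. \label{lap}
\end{equation}
Let $\Xi=\sum\eta_i^4/V^4$, with $\Xi=1$ if $V=0$. Then $\Xi\le1$, and
$\Xi\le4\sum\zeta_i^4$ on $\Gamma$. Also
$\Xi\ge\sum_i\zeta_i^4\exp(-2\sum_{j\ne i}\eta_j^2)$. So for $p\le1/2$,
\begin{equation}
e^{-4}\lambda\le E\Xi\le9\lambda. \label{Xi}
\end{equation}

Finally, take centered normal variables $Z_i$ with $EZ_i^2=E\xi_i^2$,
independent of each other and of the $\eta_j$. A \emph{hybrid} $H$ is a sum
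whose $i$th term is $\xi_i$ or $Z_i$, with at most one index omitted. We have
$\sum E|\xi_i|^3\le8\sqrt\lambda$ and $0\le1-EH^2\le\kappa+\sqrt\lambda$.
Replace the $\xi_i$ by the $Z_i$ one at a time, as in Lindeberg's method, and
then add the missing normal variance. By Taylor's formula,
\begin{equation}
E\psi(H)=E\psi(Z)+O(\sqrt\lambda+\kappa)\quad\text{if }
|\psi''(x)|+|\psi'''(x)|\le C(1+|x|). \label{hyb}
\end{equation}

\begin{lemma}
\label{LA} Let $g$ be smooth with $\|g^{(j)}\|_\infty\le1$ for $1\le j\le6$, and
put
\[
\mathcal E(g)=Eg(Z)+(\beta-\gamma/2)Eg'(Z)-\gamma Eg'''(Z)/3.
\]

(a) If $|g|\le1$ on $(-\infty,\infty]$, then
$Eg(T)=\mathcal E(g)+O(\delta+p)$.

(b) If $|b|\le1$ and $T^*=S/\max(V,\sqrt\lambda/2)$, then
$Eg(T^*)=\mathcal E(g)+O(\delta+p)$.

(c) Uniformly in $x$, $P(T\le x)=\Phi(x)-\beta\Phi'(x)+O(\beta^2+\ell+p)$.
\end{lemma}

\textbf{Proof.} Parts (a) and (c) are trivial if $|b|>1$, so assume $b=\beta$.
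Let $T'=W+b-WQ/2$. On $\Gamma$ we have $T=T^*$ and
$|T-T'|\le C(|bQ|+|W|Q^2)$. By (\ref{mom}) this bound has expectation
$O(\delta)$. Thus in case (a), $Eg(T)=Eg(T')+O(\delta)$.

For (b), note that $|S-W-b|\le NV$, so
\[
|T^*|\le N+2(1+|W|)\big(1+\lambda^{-1/2}I(V<1/2)\big).
\]
By (\ref{lap}), $P(V<1/2)\le e^{-1/(4\lambda)}$. By (\ref{mom}),
$E(1+W^2)I(\Gamma^c)\le C\lambda$. With the Cauchy--Schwarz inequality these
give $E(|T^*|+|T'|)I(\Gamma^c)\le C\lambda$. Hence
$Eg(T^*)=Eg(T')+O(\delta)$.

Now put $\phi(x)=xg'(x)$. By Taylor's formula and (\ref{mom}),
\[
Eg(T')=Eg(W)+bEg'(W)-\tfrac12EQ\phi(W)+O(\delta).
\]
Carry the Lindeberg replacement to fourth order, and expand $\phi(W)$ at
$W-\xi_i$. For suitable hybrids $H_i$ we get
\begin{align*}
Eg(W)&=Eg(Z)+\tfrac16\sum E\xi_i^3\,Eg'''(H_i)+O(\lambda+\kappa),\\
EQ\phi(W)&=\sum E(q_i\xi_i)\,E\phi'(W-\xi_i)+O(\lambda).
\end{align*}
In the second line we used $|\phi''(x)|\le2+|x|$ and
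$\sum E|q_i|\xi_i^2\le4\lambda$. Both $E\xi_i^3$ and $E(q_i\xi_i)$ differ from
$E\zeta_i^3$ by at most $3|E\zeta_i|E\zeta_i^2$, and these differences sum to at
most $3\sqrt{\kappa\lambda}$. Applying (\ref{hyb}) to $g'$, $g'''$ and $\phi'$,
we obtain
\[
Eg(T')=Eg(Z)+bEg'(Z)+\frac\gamma6Eg'''(Z)-\frac\gamma2E\phi'(Z)
+O(\delta+\kappa).
\]
Since $E\phi'(Z)=Eg'(Z)+Eg'''(Z)$, this proves (a) and (b).

For (c) we use Theorem 2.3 of Leung, Shao and Zhang (2024), which states the
following. Let $\xi_i'$ be a centered function of $\eta_i$, with
$\sum E\xi_i'^2=1$, and let
$\Pi_1=\sum(\chi^2(\xi_i')-E\chi^2(\xi_i'))$. Let $R,\Pi_2$ be functions of all
the $\eta_j$, and let $R^{(i)},\Pi_2^{(i)}$ be functions of $(\eta_j)_{j\ne i}$.
Then the Kolmogorov distance between
$(\sum\xi_i'+R)/\max(0,1+\Pi_1+\Pi_2)^{1/2}$ and $Z$ is at most $C$ times
\[
\sum E|\xi_i'|^3+\|R\|_2+\|\Pi_2\|_2
+\sum\|\xi_i'\|_2\big(\|R-R^{(i)}\|_2+\|\Pi_2-\Pi_2^{(i)}\|_2\big).
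\]
We may assume $p\le1/2$. With $\sigma^2=1-\kappa$, take
\[
\xi_i'=\xi_i/\sigma,\qquad
R=\frac b\sigma\Big(1-\sqrt{1+\max(Q,-1/2)}\Big),\qquad\Pi_2=Q-\Pi_1 .
\]
On $\Gamma$ the ratio above equals $(T-b)/\sigma$.

Define $R^{(i)}$ by replacing $Q$ with $Q-q_i$. As a function of $Q$, $R$ is
$C|b|$-Lipschitz and vanishes at $0$. So the terms involving $R$ are
$O(|b|\sqrt\lambda)$. Next, $\Pi_2=\sum(v_i-Ev_i)$ with
$v_i=\zeta_i^2-\chi^2(\xi_i')$, and
\[
|v_i|\le C(\kappa|\zeta_i|+|E\zeta_i|)(|\zeta_i|+|E\zeta_i|).
\]
Since $\kappa\le p$ and $|E\zeta_i|\le p$, we get
$\|v_i\|_2\le Cp\|\zeta_i\|_2$. Define $\Pi_2^{(i)}$ by omitting the $i$th term.
Then the terms involving $\Pi_2$ are $O(p)$. Therefore
\[
P(T\le x)=\Phi((x-b)/\sigma)+O(b^2+\ell+p),
\]
and (c) follows by expanding $\Phi$. $\square$

\medskip

The next lemma is the source of the lower bounds. Scale integrals of the joint
transform of $(S,V^2)$ go back to Logan et al.\ (1973); see also Chistyakov and
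G\"otze (2004). We compare such an integral with its Gaussian counterpart.

\begin{lemma}
\label{LB} There are absolute constants $\tau\in(0,1]$ and $c_0>0$ such that,
for $p\le1/2$ and $1\le U<\infty$,
\[
\int_0^UE\Big[e^{-u^2V^2}\big(e^{-\tau^2u^2V^2/2}-\cos(\tau uS)\big)\Big]
\frac{du}u\ \ge\ c_0\delta-Cp .
\]
\end{lemma}

\textbf{Proof.} The integral converges absolutely because $|S|\le\sqrt nV+|s|$.
Let $E_u$ be the expectation under the law with density $e^{-u^2V^2}/m(u)$.
Under this law the $\eta_i$ are still independent, and each is nonzero with
probability at most $p$. Put $y_i=\tau u\eta_i$ and
\[
A=\sum E_u(1-e^{-y_i^2/2}),\quad B=\sum E_u(1-\cos y_i),\quad
\theta=\sum E_u\sin y_i-\tau us .
\]
If $|1+z_i|\le1$ for all $i$, then
$|\prod(1+z_i)-\exp\sum z_i|\le\sum|z_i|^2/2$. We use this with
$1+z_i=E_ue^{-y_i^2/2}$ and with $1+z_i=E_ue^{\mathrm iy_i}$. In both cases
$|z_i|^2\le(E_u|y_i|)^2\le pE_uy_i^2$. Since
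$\int_0^\infty uV^2e^{-u^2V^2}du\le1/2$, the integral in the lemma is at least
$I_1+I_2-p$, where
\[
I_1=\int_0^Um(u)(e^{-A}-e^{-B})\frac{du}u,\qquad
I_2=\int_0^Um(u)e^{-B}(1-\cos\theta)\frac{du}u\ge0 .
\]

We first bound $I_1$. The function $k(y)=e^{-y^2/2}-\cos y$ satisfies
$k(y)\ge cy^4$ for $|y|\le1$. Consequently its negative part satisfies
$k^-(y)\le y^6$ for all $y$. Put $H_\pm=\sum E_uk^\pm(y_i)$. Then
$B=A+H_+-H_-\ge0$, and so
\[
e^{-A}-e^{-B}\ge e^{-A}(1-e^{-H_+})-H_- .
\]
For $u\le1$ we have $m(u)\ge e^{-2}$ and $1/2\le m_i(u)\le1$, and hence
$A,B,H_+\le4$. The substitution $v=u|\eta_i|$ gives
\[
\int_0^Um(u)e^{-A}(1-e^{-H_+})\frac{du}u
\ge c\sum E\int_0^{|\eta_i|}k^+(\tau v)e^{-v^2}\frac{dv}v\ge c\tau^4\lambda,
\]
with $c$ independent of $\tau$. On the other hand, by (\ref{Xi}),
\[
\int_0^\infty m(u)H_-\frac{du}u
\le\tau^6E\int_0^\infty u^5e^{-u^2V^2}\sum\eta_i^6\,du
\le\tau^6E\Xi\le9\tau^6\lambda .
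\]
We fix $\tau$ so small that $I_1\ge c_1\lambda$ with an absolute $c_1>0$.

We now bound $I_2$. For $u\le1$,
\[
|e^{-u^2x^2}\sin(\tau ux)-\tau u\chi(x)|\le2|\chi(x)|^3,\qquad
|m_i(u)^{-1}-1|\le2E\zeta_i^2 .
\]
Since $E|\sin y_i|\le p$, it follows that
$|\theta-\tau ub|\le2\sqrt\lambda+2p$. Also
\[
2(1-\cos\theta)\ge1-\cos(\tau ub)-(\theta-\tau ub)^2,\qquad
\int_0^1(1-\cos(\tau ub))du\ge c\beta^2.
\]
Restricting $I_2$ to $u\le1$, we get $I_2\ge c_2\beta^2-C_2(\lambda+p)$. Take
$t=\min(1,c_1/(2C_2))$. As $I_2\ge0$, we conclude that
$I_1+I_2\ge I_1+tI_2\ge c_0\delta-Cp$. $\square$

\medskip

For ordinary sums, a lower bound from a single test function appears in Hall and
Barbour (1984). Lemma \ref{LB} leads to a test function of logarithmic growth.
We must make it bounded without losing the linear dependence on $\delta$.

\begin{lemma}
\label{LC} There is a fixed even, smooth, compactly supported function $g_0$
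such that, for all $\eta_1,\dots,\eta_n$ and $s$ as above,
\[
Eg_0(T)-Eg_0(Z)\ge c\delta-Cp.
\]
The same holds with $\delta=1$ if the assumption $\sum E\zeta_i^2=1$ is replaced
by $\sum P(\eta_i\ne0)\le1$.
\end{lemma}

\textbf{Proof.} By enlarging $C$ we may assume $p\le1/2$. Define
\[
G(x)=\int_0^\infty e^{-y^2}(1-\cos(\tau xy))\frac{dy}y .
\]
This function is even and smooth, and
$G'(x)=\tau e^{-\tau^2x^2/4}\int_0^{\tau x/2}e^{t^2}dt$. So $G$ increases to
infinity with $|x|$, and $0\le G(x)\le|x|$. All its derivatives vanish at
infinity, by the Riemann--Lebesgue lemma. Moreover,
\[
EG(Z)=\int_0^\infty e^{-y^2}(1-e^{-\tau^2y^2/2})\frac{dy}y\le1,
\]
and the part of this integral over $y>v$ is at most $e^{-v^2}$.

For $U\ge1$ put $T_U=S/\max(V,1/U)$. Changes of variable give
\begin{align*}
G(T_U)&\ge\int_0^Ue^{-u^2V^2}(1-\cos(\tau uS))\frac{du}u-I(UV<1),\\
EG(Z)&\le\int_0^Ue^{-u^2V^2}(1-e^{-\tau^2u^2V^2/2})\frac{du}u+e^{-U^2V^2}.
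\end{align*}
In the first line, when $UV<1$, we used
$e^{-u^2V^2}-e^{-u^2/U^2}\le u^2/U^2$. Subtracting, taking expectations and
applying Lemma \ref{LB}, we obtain
\begin{equation}
EG(T_U)-EG(Z)\ge c_0\delta-Cp-4m(U). \label{key}
\end{equation}

Fix a smooth $\varphi$ with $0\le\varphi'\le1$, equal to the identity on
$(-\infty,0]$ and constant on $[1,\infty)$. For $L>0$ let
\[
G_L=L+\varphi(G-L),\qquad R_L=G-G_L .
\]
Then $\min(G,L)\le G_L\le G$. The function $G_L$ is constant outside a compact
set, and we take this constant as $G_L(\infty)$. It is nondecreasing in $|x|$,
so $G_L(T)\ge G_L(T_U)$. The function $R_L$ vanishes where $G\le L$. By the
chain rule, its first six derivatives therefore tend to $0$ uniformly as
$L\to\infty$. We show that, for a large absolute $L$,
\begin{equation}
EG_L(T)-EG_L(Z)\ge c\delta-Cp. \label{goal}
\end{equation}
Then $g_0=G_L-G_L(\infty)$ has the required properties. Since $\delta\le2$ and
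$EG_L(Z)\le1$, (\ref{goal}) holds whenever $EG_L(T)\ge3$.

Choose $\delta_0\in(0,1)$ with $4e^{-1/(2t)}\le c_0t/4$ for $0<t\le\delta_0$.
Put $\varepsilon=\min(e^{-2},c_0\delta_0/16)$. Neither number depends on $L$.

\emph{Case 1: $\delta\le\delta_0$.} Here $|b|<1$. Take $U=2/\sqrt\lambda$, so
that $T_U=T^*$. By (\ref{lap}), $4m(U)\le c_0\delta/4$. Since $R_L$ is even,
$\mathcal E(R_L)=ER_L(Z)$. Lemma \ref{LA}(b) then gives, for all large $L$,
\[
|ER_L(T^*)-ER_L(Z)|\le c_0(\delta+p)/4.
\]
Together with (\ref{key}), this proves (\ref{goal}).

\emph{Case 2: $P(V=0)\ge\varepsilon$.} Here $EG_L(T)\ge\varepsilon L\ge3$ for
large $L$. This also proves the last assertion of the lemma, because
$\sum P(\eta_i\ne0)\le1$ implies $P(V=0)\ge e^{-2}$.

\emph{Case 3: $\delta>\delta_0$ and $P(V=0)<\varepsilon$.} By (\ref{lap}) and
continuity there is $U\ge1$ with $m(U)=\varepsilon$. For this $U$,
\[
\sum E\chi^2(U\eta_i)\le2\sum(1-m_i(U))\le2\log(1/\varepsilon).
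\]
Let $b'=\sum E\chi(U\eta_i)-Us$, let $W'$ be the centered sum of the
$\chi(U\eta_i)$, and let $N'=\sum I(U|\eta_i|>1)$. Both $EW'^2$ and $EN'$ are at
most $2\log(1/\varepsilon)$, and $|US-b'-W'|\le\sqrt{N'}\,UV$. Hence
\[
T_U=\frac{b'}{\max(UV,1)}+\Theta,\qquad|\Theta|\le|W'|+\sqrt{N'},\qquad
E\Theta^2\le C.
\]
Define $v_0>1$ by $e^{-v_0^2}=\varepsilon/2$. From $m(U)=\varepsilon$ we get
$P(UV\le v_0)\ge\varepsilon/2$. By Chebyshev's inequality,
$|T_U|\ge|b'|/v_0-C$ with probability at least $\varepsilon/4$. So there is an
absolute $B_0$ such that $|b'|>B_0$ and $L\ge12/\varepsilon$ imply
$EG_L(T)\ge3$.

If instead $|b'|\le B_0$, then $ET_U^2\le C$. For large $L$ this gives
\[
ER_L(T_U)\le E|T_U|I(|T_U|>L)\le C/L\le c_0\delta_0/4 .
\]
Also $4m(U)\le c_0\delta_0/4$ and $EG_L(Z)\le EG(Z)$. Thus (\ref{key}) implies
(\ref{goal}). $\square$

\medskip

\textbf{Proof of Theorem \ref{T1}.} On $\{a_n>0\}$ we apply the lemmas
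conditionally on the data. On $\{a_n=0\}$ we have
$\sum_iE_YI(w_iY_i\ne0)\le1$, so the last assertion of Lemma \ref{LC} applies.
On that event the conclusions of Lemma \ref{LA}(a),(c) are trivial.

Integrating Lemma \ref{LA}(c) gives the upper bound for $\Delta_n$. For $g$ as
in the definition of $D_n$, Lemma \ref{LA}(a) gives
\begin{multline}
Eg(T_n)-Eg(Z)=\Big(E\beta_n-\frac{E\gamma_n}2\Big)Eg'(Z)
-\frac{E\gamma_n}3Eg'''(Z)\\
+O(E\beta_n^2+E\lambda_n+p_n). \label{exp}
\end{multline}
This yields the upper bound for $D_n$. By Lemma \ref{LC},
\begin{equation}
E\beta_n^2+E\lambda_n\le C\big(|Eg_0(T_n)-Eg_0(Z)|+p_n\big). \label{even}
\end{equation}

The functionals $Eg'(Z)=EZg(Z)$ and $Eg'''(Z)=E(Z^3-3Z)g(Z)$ are linearly
independent. So we can fix two test functions $g_1,g_2$ for which the equations
(\ref{exp}) can be solved for $E\beta_n$ and $E\gamma_n$. With (\ref{even}) this
gives
\[
\rho_n\le C\Big(\max_{0\le j\le2}|Eg_j(T_n)-Eg_j(Z)|+p_n\Big).
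\]
The maximum is at most $CD_n$. It is also at most $C\Delta_n$, because
$Eg_j(T_n)=-\int g_j'(x)P(T_n\le x)dx$. $\square$

\medskip

\textbf{Proof of Corollary \ref{C2}.} Clearly (i) implies (ii). Since $g_0$ is
even, (ii) implies (iii) by (\ref{even}). Under (iii) we have $\rho_n\to0$,
because $|\beta_n|\le1$ and $\gamma_n^2\le\lambda_n\le1$. So (iii) implies (i).
Finally, $M_n^4\le\Xi\le M_n^2$, and (\ref{Xi}) holds conditionally on the data,
also when $a_n=0$. Hence (iii) and (iv) are equivalent. $\square$

\section{The weak second moment condition}

From now on constants may depend on $K$, $f$ and the marginal law. We write
$h=h_n$. By dominated convergence,
\[
Ew_1/h\to f(0),\qquad Ew_1^2/h\to C_1:=f(0)\int K^2 .
\]

\textbf{Proof of Theorem \ref{T3}.} Put $k=nh$ and
$\sigma^2=E(Y_0^2|\mathcal I)$. By assumption $\sigma^2\in(0,\infty]$ a.s. Fix
$t,A>0$. For large $n$,
\[
\frac{Ew_1^2}{t^2h}\,\frac1n\sum_{i=1}^nY_i^2I(|Y_i|\le A)
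\le\sum_{i=1}^nE_Y\chi^2\Big(\frac{w_iY_i}{t\sqrt k}\Big)
\le\frac{Ew_1^2}{t^2h}\,\overline{Y_n^2}.
\]
Apply the ergodic theorem for nonnegative functions and let $A\to\infty$. The
middle sum then tends a.s.\ to $C_1\sigma^2/t^2$. Therefore
\begin{equation}
a_n^2/k\to C_1\sigma^2\quad\text{a.s.} \label{alim}
\end{equation}

We claim that, for each $\varepsilon>0$,
\[
\Lambda_n(\varepsilon):=\frac h{a_n}\sum_{i=1}^n|Y_i|I(|Y_i|>\varepsilon a_n)
\to^P0 .
\]
On $\{\sigma<\infty\}$ we use the bound
\[
\Lambda_n(\varepsilon)\le\frac k{\varepsilon a_n^2}\,
\frac1n\sum_{i=1}^nY_i^2I(|Y_i|>\varepsilon a_n).
\]
It tends to $0$ a.s.\ there, by (\ref{alim}) and the ergodic theorem. On
$\{\sigma=\infty\}$, for each fixed $t$ we eventually have $a_n\ge t\sqrt k$,
and then
\[
\Lambda_n(\varepsilon)\le\frac h{t\sqrt k}\sum_{i=1}^n
|Y_i|I(|Y_i|>\varepsilon t\sqrt k).
\]
By (\ref{weak}), $E|Y_0|I(|Y_0|>x)\le C/x$. So the right side has expectation at
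most $C/(\varepsilon t^2)$. Since $t$ is arbitrary, the claim follows.

Let $b_n,\kappa_n,W_n$ be the quantities $b,\kappa,W$ of Section 2, computed
given the data. Take $\varepsilon\le1/\|K\|_\infty$. If
$|Y_i|\le\varepsilon a_n$, then $\zeta_i=w_iY_i/a_n$. For the other indices we
use $|\zeta_i|\le\min(1,w_i|Y_i|/a_n)$. This gives
\begin{gather*}
\lambda_n\le\varepsilon^2\|K\|_\infty^2+C\Lambda_n(\varepsilon),\qquad
\kappa_n\le\frac{(Ew_1)^2}{Ew_1^2}+C\Lambda_n(\varepsilon),\\
\big|b_n-(n\bar Y_nEw_1-s_n)/a_n\big|\le C\Lambda_n(\varepsilon).
\end{gather*}
Thus $\lambda_n\to^P0$ and $\kappa_n\to^P0$.

The estimates (\ref{mom}), (\ref{good}) and (\ref{hyb}) do not involve $p$. They
show first that $V_n/a_n\to^P1$, which proves (\ref{Vlim}). They also show that
$T_nV_n/a_n=W_n+b_n$ with probability tending to one, and that
$E_Ye^{\mathrm itW_n}\to^Pe^{-t^2/2}$. We finish with the argument of Hamadou et
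al.\ (2026, Theorem 3.1). Since $b_n$ is a function of the data,
\[
Ee^{\mathrm it(W_n+b_n)}=e^{-t^2/2}Ee^{\mathrm itb_n}+o(1).
\]
Hence $T_n\Rightarrow Z$ if and only if $b_n\to^P0$, and this is the stated
criterion. The last two assertions follow from it and from (\ref{Vlim}).
$\square$

\medskip

\textbf{Proof of Theorem \ref{T4}.} We split $F$ into pieces with mean $\mu_Y$
and switch between them by a reversible Markov chain. Long holding times, a
device also used by Zhao, Woodroofe and Voln\'y (2010), hide the intermediate
values at selected sample sizes.

\emph{The pieces.} Let $\Sigma_j=\{y:2^j<|y-\mu_Y|\le2^{j+1}\}$ and
$\nu_j=F(\Sigma_j)$. Since (\ref{weak}) fails,
$\limsup_{j\to\infty}4^j\nu_j=\infty$. Choose bounded intervals
$I_-\subset(-\infty,\mu_Y)$ and $I_+\subset(\mu_Y,\infty)$ of positive
$F$-measure. Put
\[
F_j=F|_{\Sigma_j}+\varepsilon_jF|_{I_\pm},
\]
where the sign and $\varepsilon_j\ge0$ are chosen so that
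$\int(y-\mu_Y)dF_j=0$. The $\varepsilon_j$ are summable because $F$ has a finite
mean. Fix $j_*\ge1$ so large that $\sum_{j\ge j_*}\varepsilon_j\le1/2$ and
$\Sigma_j$ misses $I_-\cup I_+$ for $j\ge j_*$. We use $F_j$ only for
$j\ge j_*$, and set $F_0=F-\sum_{j\ge j_*}F_j$. This is a nonzero positive
measure with bounded support, also centered at $\mu_Y$. Let $\mathcal J$ be the
set of labels of the nonzero pieces, and let $\omega_j$ be their masses.

\emph{The process.} Given numbers $t_j\in(0,1]$, let $(J_i)$ be the stationary
chain on $\mathcal J$ that moves from $j$ to $l\ne j$ with probability
$t_jt_l\omega_l$, and otherwise stays at $j$. It is irreducible, aperiodic and
reversible with respect to $\omega$. Given the chain, let the $Y_i$ be
independent with laws $F_{J_i}/\omega_{J_i}$. Then $(Y_i)$ is stationary and
ergodic with marginal $F$, and the $Y_i-\mu_Y$ are martingale differences.
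Truncation and conditional independence give
\[
E|\bar Y_n-\mu_Y|\le e_n:=
\inf_{A>0}\big\{An^{-1/2}+2E|Y_0-\mu_Y|I(|Y_0-\mu_Y|>A)\big\}.
\]
Here $e_n\to0$, and $e_n$ does not depend on $(t_j)$.

\emph{The parameters.} Start with $\mathcal J_0=\{0\}$, $t_0=1$ and $n_0=1$. At
stage $m\ge1$, add the smallest unused label to $\mathcal J_{m-1}$, and call the
result $\mathcal J_m'$. Choose a label $j=j_m\notin\mathcal J_m'$ with
\[
4^j\nu_j\ge1+\sum_{l\in\mathcal J_m'}\int y^2dF_l .
\]
Put $\mathcal J_m=\mathcal J_m'\cup\{j\}$ and $k_m=1/\nu_j$. Give the two new
labels the value $t_l=1/(mn_{m-1})$.

Let $Y^{(m)}$ be the stationary ergodic sequence built in the same way from the
chain on $\mathcal J_m$, with moves out of $\mathcal J_m$ suppressed. Its
marginal is $\sum_{l\in\mathcal J_m}F_l/\omega(\mathcal J_m)$. This law has
second moment at most $C4^j\nu_j$, and it gives $\Sigma_j$ mass at least
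$\nu_j$. Choose $n_m>n_{m-1}$ so large that, with $h=k_m/n_m$, the three numbers
\[
h,\qquad\sqrt{k_m}\,e_{n_m},\qquad k_m\int_{|u|>h^{-1/2}}K(u)du
\]
are at most $1/m$. By the ergodic theorem we can also require that, with
probability at least $1-1/m$, at least $n_m\nu_j/2$ of the first $n_m$ terms of
$Y^{(m)}$ lie in $\Sigma_j$.

The sets $\mathcal J_m$ exhaust $\mathcal J$, and $k_m\to\infty$. Set
$n_mh_{n_m}=k_m$, and $nh_n=\min(\sqrt n,1/e_n)$ for all other $n$. Then
(\ref{band}) and (\ref{rate}) hold.

\emph{Failure of normality.} Take $n=n_m$ and $j=j_m$. Labels outside
$\mathcal J_m$ have $t_l\le1/(mn_m)$. Hence $Y$ and $Y^{(m)}$ can be coupled to
agree at times $1,\dots,n$, except with probability at most
$1-\omega(\mathcal J_m)+1/m$, which tends to $0$.

For the data $Y^{(m)}$ we have $EV_n^2\le Ck_m4^j\nu_j=C4^j$. There is $c>0$
with $P(w_1\ge c)\ge ch$ for small $h$. So, with probability at least
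$(1-1/m)(1-e^{-c/2})$, some $i\le n$ has both $Y_i^{(m)}\in\Sigma_j$ and
$w_i\ge c$. The corresponding summand has modulus at least $c(2^j-|\mu_Y|)$. By
Markov's inequality for $V_n^2$ and the coupling, $M_{n_m}$ does not tend to $0$
in probability for the data $Y$.

Suppose that $|T_n|\Rightarrow|Z|$. The weights $w_i'=w_iI(|X_i|\le\sqrt h)$ are
nonzero with probability $O(\sqrt h)$, and for $n=n_m$,
\[
E\sum_{i=1}^n(w_i-w_i')|Y_i|\le C/m.
\]
Also $V_n\to^P\infty$, by ergodicity and $nh\to\infty$. Hence the statistics
built from the $w_i'$ satisfy $|T_{n_m}'|\Rightarrow|Z|$ and
$M_{n_m}'-M_{n_m}\to^P0$. Corollary \ref{C2} applies to these weights and gives
$M_{n_m}'\to^P0$, a contradiction. $\square$

\section{Applications to sequences with long memory}

\textbf{Example 1. Exact rate for a clipped Gaussian sequence.} Let $(G_i)$ be a
centered Gaussian ARFIMA$(0,d,0)$ sequence with $0<d<1/2$, and let
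$Y_i=\mathrm{sign}(G_i)$. Take $K=I_{[-1/2,1/2]}$ and $s_n=0$, and assume
(\ref{band}). We write $\asymp$ for equality of orders. Put
$k=np_n\asymp nh_n$. For $k\ge1$,
\[
a_n=\sqrt k,\quad\beta_n=\chi(\sqrt k\,\bar Y_n),\quad
\gamma_n=\bar Y_n/\sqrt k,\quad\ell_n=k^{-1/2},\quad\lambda_n=1/k .
\]
By symmetry, $E\beta_n=E\gamma_n=0$. The variables $n^{1/2-d}\bar Y_n$ are
bounded in $L_2$ and have a nondegenerate normal limit (Taqqu, 1975). Hence
$E\beta_n^2\asymp\min(1,h_nn^{2d})$, and $p_n$ is of smaller order. Theorem
\ref{T1} gives
\[
D_n\asymp\min(1,h_nn^{2d})+\frac1{nh_n}.
\]
Thus $h_n\asymp n^{-1/2-d}$ gives an error of order $n^{d-1/2}$, and no
bandwidth satisfying (\ref{band}) does better. In the range
$n^{-(1+4d)/3}\le h_n\le n^{-2d}$ the theorem also gives the exact Kolmogorov
rate, $\Delta_n\asymp h_nn^{2d}$.

\bigskip

\textbf{Example 2. Linear processes with infinite variance.} Let
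\[
Y_i=\mu_Y+\sum_{j\ge0}\psi_j\varepsilon_{i-j},\qquad
\psi_j\asymp(1+j)^{d-1},\quad0<d<1/2 .
\]
Suppose that the $\varepsilon_i$ are i.i.d.\ and symmetric, with
$P(|\varepsilon_0|>x)\asymp x^{-2}$. Student's law with two degrees of freedom
is an instance. Then $Y_0$ has infinite variance.

To check (\ref{weak}), truncate each term at level $x\ge2$. Some term is changed
with probability $O(x^{-2})$. The truncated terms are centered. Their variances
sum to $O(\log x)$ and their fourth moments sum to $O(x^2)$. Markov's inequality
for the fourth power of their sum gives $P(|Y_0-\mu_Y|>x)=O(x^{-2})$.

Next write $n(\bar Y_n-\mu_Y)=\sum_ib_{ni}\varepsilon_i$. For $1/(1-d)<r<2$, the
inequality of von Bahr and Esseen (1965) yields
\[
E\Big|\sum_ib_{ni}\varepsilon_i\Big|^r\le2E|\varepsilon_0|^r\sum_i|b_{ni}|^r
=O(n^{1+rd}).
\]
Taking $r$ close to $2$, we see that (\ref{rate}) holds for $h_n=n^{-v}$ with
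$2d<v<1$. By Theorem \ref{T3}, the intervals (\ref{CI}) have the nominal
limiting coverage for all these bandwidths.

\section{Conclusion and remarks}

For kernels with bounded support and $h_n\to0$, random smoothing gives a
standard normal limit exactly when no weighted observation dominates and the
winsorized centering error vanishes. This holds whatever the joint law of the
data. For a kernel such as the Gaussian one, $p_n=1$ and Theorem \ref{T1} is not
informative, while Theorems \ref{T3} and \ref{T4} still apply. We have not
addressed the choice of $h_n$ from the data.

\begin{remark}
\label{Rbias} Suppose that the data are stationary and ergodic with
$0<EY_0^2<\infty$, and that (\ref{band}) and (\ref{rate}) hold. By Theorem
\ref{T3}, (\ref{LP}) holds for $\hat r_n$ if and only if
\[
\mu_Y\sqrt{nh_n}\,\big(Ew_1/h_n-f(0)\big)\to0.
\]
This condition is absent from the statement in Longla and Peligrad (2018). For
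standard normal $K$ and $f$ we have $Ew_1/h_n=f(0)(1+h_n^2)^{-1/2}$, so when
$\mu_Y\ne0$ it reads $nh_n^5\to0$.
\end{remark}

\begin{remark}
With infinite variance the normalization in (\ref{LP}) has to be changed. Let
the $Y_i$ be i.i.d.\ and symmetric, with $P(|Y_0|>x)=x^{-2}$ for $x\ge1$. Then
$\sum_{i\le m}Y_i^2/(m\log m)\to^P1$. For $K=I_{[-1/2,1/2]}$ and $nh_n=n^v$,
$0<v<1$, it follows that $V_n^2/(nh_nf(0)\overline{Y_n^2})\to^Pv$. Since
$T_n\Rightarrow Z$ for $s_n=0$, the variance in (\ref{LP}) would be wrong by the
factor $v$.
\end{remark}

\begin{remark}
\label{Rsharp} Take i.i.d.\ symmetric signs, $K=I_{[-1/2,1/2]}$ and $s_n=0$. For
a fixed bandwidth, with $p_n=p$, we have $T_n\Rightarrow Z$ although
$\beta_n\Rightarrow\chi(\sqrt pZ)$. So $p_n$ cannot be removed from the lower
bounds in Theorem \ref{T1}, and Corollary \ref{C2} fails without $p_n\to0$. For
$h_n=n^{-1/2}$ we have $\rho_n+p_n=O(n^{-1/2})$, whereas
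$P(T_n=0)\asymp n^{-1/4}$. So $E\ell_n$ cannot be removed from the upper bound
for $\Delta_n$.
\end{remark}

\end{document}
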